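# A Short Proof of Global Convergence for Majorization Minimization with Dynamically Restricted Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the global convergence theorem of Kaganovsky, Odinaka, Carlson and Carin for majorization-minimization with dynamically restricted domains. The proof shows that the domains never collapse, applies Jensen's inequality once, and differentiates a function of one variable. It treats the serial and parallel algorithms together, uses no point-to-set maps, and establishes first-order optimality at *every* limit point. The printed theorem leaves implicit a step rule and the feasibility of the parallel update. We make both explicit and show that neither can be dropped.

## 1 Introduction

The subject of this note is the program

$$\min_{\theta\in\Omega_F}\ \mathcal C(\theta),\qquad \mathcal C(\theta)=\sum_{m=1}^M f_m(\theta^Tx_m), \tag{1}$$

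where $\Omega_F\subset\mathbb R^p$ is nonempty, compact and convex. Each $f_m:\mathbb R\to\mathbb R$ is twice continuously differentiable, and for some $B\ge0$,

$$f_m''\ge -B\qquad\text{for all } m. \tag{2}$$

A separable penalty is included in (1) as $p$ terms whose vectors $x_m$ are the coordinate vectors. Terms with $x_m=0$ are constant and are discarded.

Kaganovsky et al. (2016), cited below as **KOCC**, solve (1) by *majorization-minimization* (**MM**) with convex surrogates that bound $\mathcal C$ only on a domain chosen afresh at each iteration. Condition (2) is their standing assumption (10) for constructing these surrogates. Their main result, Theorem 3.3, states that under constraint qualifications the iterates have a limit point satisfying the Karush–Kuhn–Tucker (KKT) conditions. The argument laid out in their main text rests on three lemmas about the surrogates and the step, a fourth about generalized fixed points, and the theorem of Zangwill (1969) on closed point-to-set maps. We have not consulted their supplement, and we know of no other proof for this algorithm.

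Short proofs are available when the surrogates are *global* upper bounds. Razaviyayn et al. (2013, Theorem 1) pass to the limit in the inequality that defines the minimizer and then differentiate. Our last step follows theirs. Their theorem also requires the surrogate to depend continuously on the expansion point, which fails here (Sec. 5). Mairal (2015) and Lange et al. (2021, Proposition 2.8) use uniform Lipschitz bounds on gradients instead. From them we take the idea of controlling all the surrogates by one fixed bound.

The closest work on *local* upper bounds is that of Jacobson and Fessler (2007). They minimize each surrogate over its own domain, assume that this domain contains a feasible neighborhood of fixed radius about the iterate, and impose continuity or curvature conditions on the surrogates. The fixed-radius condition is their idea. Here it has to be proved, and the algorithm is different: it minimizes first and retreats into the domain afterwards.

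This note contributes the following:

- We prove the convergence theorem directly from the definition of the algorithm. Closedness, fixed points, multipliers for the subproblems and upper bounds on surrogate curvature are all unnecessary.
- A single use of Jensen's inequality replaces Lemmas 2.1–2.3 of KOCC. A single lemma on the domains controls both the step length and the variation of the surrogates.
- The conclusion covers every limit point, and no qualification is imposed on the majorization domains.
- We show that the theorem is false if the step in the pseudocode of KOCC may be arbitrarily short, or if the parallel update may leave $\Omega_F$.

## 2 The Algorithm with Dynamically Restricted Domains

This section restates the method of KOCC. The quantities $z_m$, $I_m$, $\kappa_m$ and $\tilde f_m$ depend on the iteration $t$, which we suppress.

### 2.1 Convex Local Surrogates

Put $z_m=x_m^T\theta^{(t)}$. The rule in Sec. 4 selects a closed, possibly unbounded interval $I_m$ with $z_m$ in its interior. Let

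$$\kappa_m=\max\{0,\,-\inf\nolimits_{I_m}f_m''\}\in[0,B].$$

On $I_m$ define $\tilde f_m(w)=f_m(w)+\kappa_m(w-z_m)^2/2$. Beyond each finite endpoint, continue $\tilde f_m$ by its second-order Taylor polynomial at that endpoint. Then $\tilde f_m''\ge0$ everywhere, so $\tilde f_m$ is **convex on $\mathbb R$**, and

$$f_m(w)\ \le\ \tilde f_m(w)\ \le\ f_m(w)+\tfrac B2(w-z_m)^2\qquad(w\in I_m). \tag{3}$$

We use no other property of $\tilde f_m$.

### 2.2 Block Decomposition and the Update

Split the coordinates into $K$ blocks. Let $x_m^k\in\mathbb R^p$ agree with $x_m$ on block $k$ and vanish elsewhere. Set $r_m^k=\|x_m^k\|_1/\|x_m\|_1$ and $v_m^k=x_m^k/r_m^k$, omitting throughout the pairs $(m,k)$ with $r_m^k=0$. Thus

$$\sum_k r_m^k=1,\qquad \sum_k r_m^kv_m^k=x_m. \tag{4}$$

The surrogate, built on the decomposition of De Pierro (1995), is

$$\mathcal S_t(\theta)=\sum_{m,k}r_m^k\,\tilde f_m\big(z_m+(\theta-\theta^{(t)})^Tv_m^k\big). \tag{5}$$

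Each term involves only one block. Minimizing in parallel over the projections $\Omega_F^k$ of $\Omega_F$ onto the blocks therefore amounts to minimizing $\mathcal S_t$ over the compact convex set

$$\Omega=\Omega_F^1\times\dots\times\Omega_F^K\ \supseteq\ \Omega_F .$$

> **Algorithm 2.1.** Start from $\theta^{(0)}\in\Omega_F$. For $t=0,1,2,\dots$:
>
> 1. Choose the intervals $I_m$ as in Sec. 4.
> 2. Take any $u^{(t)}\in\arg\min_{\Omega}\mathcal S_t$, and put $d=u^{(t)}-\theta^{(t)}$.
> 3. Call $\lambda\in(0,1]$ *admissible* if $z_m+\lambda d^Tx_m\in I_m$ for all $m$. Let $\lambda_t$ be the largest admissible value.
> 4. Set $\theta^{(t+1)}=\theta^{(t)}+\lambda_td$.

All iterates lie in $\Omega$, by convexity. Step 3 accepts $u^{(t)}$ if it lies in the majorization domain and otherwise stops at the boundary of that domain. This is the step given in Eq. (18) of KOCC.

For $K=1$ we have $\Omega=\Omega_F$ and $\mathcal S_t(\theta)=\sum_m\tilde f_m(\theta^Tx_m)$, which is their serial algorithm. For $K>1$ we obtain their parallel algorithm.

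## 3 Convergence Analysis

As in KOCC, write $\Omega_F=\{\theta: g_i(\theta)\le0,\ h_j(\theta)=0\ \text{for all } i,j\}$, with finitely many differentiable convex functions $g_i,h_j$. We call the constraints *qualified* at a feasible point if the tangent cone and the linearized constraint cone there have the same polar. This is Guignard's condition, and each of the usual qualifications implies it. The following textbook result serves only to express our conclusion with multipliers.

**Theorem 3.1 (KKT; see Bazaraa et al., 2006, Ch. 5)** *Suppose a differentiable function $\varphi$ attains its minimum over $\Omega_F$ at $\theta^*$, and the constraints are qualified at $\theta^*$. Then there are $\mu_i\ge0$ and $\nu_j\in\mathbb R$ such that*

$$\nabla\varphi(\theta^*)+\sum_i\mu_i\nabla g_i(\theta^*)+\sum_j\nu_j\nabla h_j(\theta^*)=0,\qquad \mu_ig_i(\theta^*)=0\ \text{ for all } i.$$

The choice of domains enters the analysis through one fact.

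**Lemma 3.2** *There is $\rho>0$ such that $[z_m-\rho,z_m+\rho]\subseteq I_m$ for all $m$ and all iterations. (Proved in Supplement A.)*

This margin has two consequences. It keeps $\lambda_t$ away from zero. It also makes the upper bound in (3), which does not involve the endpoints of $I_m$, valid on a neighborhood of fixed size. Together these give the main result.

**Theorem 3.3 (Global convergence)** *Any sequence generated by Algorithm 2.1, from any $\theta^{(0)}\in\Omega_F$ and with any $K\ge1$, has a limit point. Every limit point $\theta^*$ satisfies*

$$\nabla\mathcal C(\theta^*)^T(y-\theta^*)\ge0\qquad\text{for all }y\in\Omega_F, \tag{6}$$

*and is a KKT point of (1) if it is feasible and the constraints are qualified there. Feasibility is automatic for the serial algorithm. For the parallel algorithm it holds whenever the iterates are feasible, in particular whenever $\Omega_F$ is a product over the blocks.*

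*If step 3 instead uses arbitrary admissible steps with $\sum_t\lambda_t=\infty$, these conclusions hold for at least one limit point. (Proved in Supplement B.)*

**Remark** This contains Theorem 3.3 of KOCC, read with their step (18) and with iterates that stay feasible, as their scheme (8) requires. Their pseudocode, taken literally, permits any admissible shortened step and does not ensure that the parallel update is feasible. Sec. 5 gives a counterexample to each of these wider readings.

## 4 The Rule for the Majorization Domains

We restate Algorithms 4.1 and 4.2 of KOCC. Fix $\alpha,\beta\in(0,1)$. For each $m$, the zeros of $f_m''$ are stored in advance, together with a finite list of its negative local minima. One *pass* is made for each stored minimum value $\chi<0$. With $\psi=f_m''(z_m)$, the pass selects

$$\mathcal P=\begin{cases}\text{the stored minimum points at which } f_m''=\chi, & 0<|\psi|<\alpha|\chi|,\\ \text{the zeros of } f_m'', & \alpha|\chi|\le\psi\le|\chi|,\\ \emptyset, & \text{otherwise.}\end{cases} \tag{7}$$

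Let $q_-$ and $q_+$ be the nearest points of $\mathcal P$ to the left and right of $z_m$, with $q_\pm=\pm\infty$ if there is none. The pass returns the interval

$$\big[\,z_m+\beta(q_--z_m),\ z_m+\beta(q_+-z_m)\,\big]. \tag{8}$$

The interval $I_m$ is the intersection over all passes, or $\mathbb R$ if there are no passes.

## 5 Examples

**Arbitrarily short steps.** Let $p=M=K=1$, $x_1=1$, $\Omega_F=[-L,0]$ and $f(z)=-\tanh z-3Lz$. Since $f'<-3L$, the only stationary point is $0$. The function $f''(z)=2\tanh z\,\operatorname{sech}^2z$ does not depend on $L$, satisfies $|f''|\le1$, and has a single local minimum $\chi<0$, at a point $q<0$. It decreases strictly from $0$ to $\chi$ on $(-\infty,q]$. Let $z_0<q$ solve $f''(z_0)=\alpha\chi$, and take $L>1-z_0$.

For any current point $z\in\Omega_F$ we have $\tilde f'(z)=f'(z)$ and $0\le\tilde f''\le2$. Hence $\tilde f'<-3L+2L<0$ on $\Omega_F$, and the surrogate minimizer is $u=0$. If $z<z_0$, the rule returns $I=(-\infty,\,z+\beta(q-z)]$. This interval excludes $0$, so the step must be shortened.

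Start at $-L$ and choose admissible steps $\lambda_t\le2^{-t-1}/L$. The iterates remain in $[-L,-L+1]$, so no limit point is stationary. Lyu (2020) notes the same obstruction for summable search radii.

**The iteration map need not be closed.** Keep this example, but use the largest admissible step. A point $z<z_0$ is sent to $z+\beta(q-z)<q$. At $z_0$ the third case of (7) applies, so $I=\mathbb R$ and $z_0$ is sent to $0$. The iteration map is thus not closed at the nonstationary point $z_0$, and Zangwill's theorem does not apply to it directly. The coefficient $\kappa$ also jumps at $z_0$, so the surrogate is discontinuous in the expansion point. Theorem 3.3 covers this example.

**Constraints that couple the blocks.** Let $\Omega_F$ be the closed unit disc and $\mathcal C(\theta)=(\theta_1-1)^2+(\theta_2-1)^2$, with one coordinate per block. Then $I_m=\mathbb R$, $\mathcal S_t=\mathcal C$ and $\Omega=[-1,1]^2$. For all $t\ge1$ the parallel algorithm gives the infeasible point $\theta^{(t)}=(1,1)$.

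Shortening the step to stay in $\Omega_F$ would not repair this. The segment from the nonstationary point $(1,0)$ to $(1,1)$ meets the disc only at $(1,0)$.

## Supplementary Material

Besides the ideas credited in Sec. 1, we use two standard devices: the predicted decrease $\Delta_t$ as a measure of optimality (e.g., Beck and Pan, 2018), and the extraction of a subsequence from a divergent sum of steps (e.g., Facchinei et al., 2014).

### A Proof of Lemma 3.2

There are finitely many pairs $(m,\chi)$, so it suffices to find $\rho$ for one of them. In each case of (7),

$$|f_m''(q)-f_m''(z_m)|\ \ge\ \min(\alpha,1-\alpha)\,|\chi|\ >\ 0\qquad\text{for all }q\in\mathcal P.$$

The point $z_m$ stays in the compact interval $\{\theta^Tx_m:\theta\in\Omega\}$, and $f_m''$ is uniformly continuous on the closed $1$-neighborhood of this interval. So there is $\delta\in(0,1]$, independent of $t$, such that $|q-z_m|\ge\delta$ for all $q\in\mathcal P$. By (8), $\rho=\beta\delta$ works. ∎

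### B Proof of Theorem 3.3

Since $\Omega$ is compact, limit points exist, and we can fix $\sigma\in(0,1]$ such that

$$\sigma\,|(y-\theta)^Tv_m^k|\le\rho\qquad\text{for all } y,\theta\in\Omega\text{ and all }m,k. \tag{9}$$

By (4), the same bound holds with $x_m$ in place of $v_m^k$. Lemma 3.2 then shows that $\sigma$ is always admissible, so $\lambda_t\ge\sigma$.

**The predicted decrease tends to zero.** By (3), $\tilde f_m(z_m)=f_m(z_m)$, so $\mathcal S_t(\theta^{(t)})=\mathcal C(\theta^{(t)})$. Hence

$$\Delta_t:=\mathcal C(\theta^{(t)})-\mathcal S_t(u^{(t)})\ge0.$$

The number $x_m^T\theta^{(t+1)}$ lies in $I_m$, and by (4) it equals the convex combination

$$(1-\lambda_t)z_m+\lambda_t\sum_kr_m^k\,(z_m+d^Tv_m^k).$$

The left half of (3) and Jensen's inequality give

$$\mathcal C(\theta^{(t+1)})\le\sum_m\tilde f_m(x_m^T\theta^{(t+1)})\le(1-\lambda_t)\,\mathcal C(\theta^{(t)})+\lambda_t\,\mathcal S_t(u^{(t)})=\mathcal C(\theta^{(t)})-\lambda_t\Delta_t. \tag{10}$$

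As $\mathcal C$ is bounded on $\Omega$, we get $\sum_t\lambda_t\Delta_t<\infty$. Since $\lambda_t\ge\sigma$, it follows that $\Delta_t\to0$.

**Passing to the limit.** Suppose $\theta^{(t)}\to\theta^*$ and $\Delta_t\to0$ along a subsequence. Fix $y\in\Omega$ and define the continuous function

$$\Phi(\theta,s)=\sum_{m,k}r_m^k\Big[f_m\big(\theta^Tx_m+s(y-\theta)^Tv_m^k\big)+\tfrac B2\,s^2\big((y-\theta)^Tv_m^k\big)^2\Big],$$

which does not depend on $t$. For $0\le s\le\sigma$,

$$\mathcal C(\theta^{(t)})-\Delta_t=\min_\Omega\mathcal S_t\ \le\ \mathcal S_t\big(\theta^{(t)}+s(y-\theta^{(t)})\big)\ \le\ \Phi(\theta^{(t)},s).$$

The last inequality is the right half of (3). It applies because (9) and Lemma 3.2 place every argument of $\tilde f_m$ in $I_m$.

In the limit, $\Phi(\theta^*,0)=\mathcal C(\theta^*)\le\Phi(\theta^*,s)$ for all $s\in[0,\sigma]$. Differentiating at $s=0$ and using (4),

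$$0\le\partial_s\Phi(\theta^*,0)=\sum_mf_m'(x_m^T\theta^*)\,(y-\theta^*)^Tx_m=\nabla\mathcal C(\theta^*)^T(y-\theta^*).$$

Since $\Omega\supseteq\Omega_F$, this proves (6).

**The remaining assertions.** If the iterates are feasible, as they are when $\Omega=\Omega_F$, then so is $\theta^*$, because $\Omega_F$ is closed. By (6), a feasible $\theta^*$ minimizes the linear function $\varphi(y)=\nabla\mathcal C(\theta^*)^Ty$ over $\Omega_F$. Since $\nabla\varphi=\nabla\mathcal C(\theta^*)$, Theorem 3.1 gives the KKT conditions for (1).

For arbitrary admissible steps, (10) still gives $\sum_t\lambda_t\Delta_t<\infty$. If $\sum_t\lambda_t=\infty$, then $\liminf_t\Delta_t=0$. By compactness there is a subsequence along which $\Delta_t\to0$ and $\theta^{(t)}$ converges, and the limit argument above applies to it. ∎
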